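# Sharp Step-size Thresholds for SVD-free Nuclear Norm Regularization and Convex-Concave Subgradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The SVD-free algorithm SECONE of Xiao, Li, Yang and Zhang minimizes a non-smooth convex loss plus $\lambda\|A\|_*$ by running subgradient descent-ascent, without projections, on a convex-concave reformulation. Its $O(1/\sqrt T)$ guarantee assumes that the iterates stay bounded. We determine when they do. For step sizes $c_1/\sqrt t$ and $c_2/\sqrt t$, the answer depends on $\kappa=\lambda^2c_1c_2$. If $\kappa\le1$, the iterates obey an explicit bound and the rate holds unconditionally. For every $\kappa>1$, there is an admissible loss on which the error of the averaged output is unbounded.

We then answer the same question for all finite-dimensional convex-concave functions with linearly growing subgradients. Convergence on every function with a saddle point holds exactly when $\kappa\le1/2$. For functions with a bounded set of saddle points, the condition becomes $\kappa<1$. If the function also has no bilinear direct summand, the condition is $\kappa\le1$; the iterates are then bounded and the rate is $O(1/\sqrt T)$. No smoothness or strict convexity is required.

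## 1 Introduction

Collaborative filtering, multi-task learning and link prediction all call for matrices of low rank. A common convex formulation is

$$\min_{A\in\mathbb R^{m\times n}}F(A)=f(A)+\lambda\|A\|_*,\tag{1}$$

where $f$ is convex, $\lambda>0$ and $m\le n$. To avoid a singular value decomposition (SVD) in every iteration, [Xiao *et al.*, 2017] look for a saddle point of

$$L(A,U)=f(A)+\lambda\operatorname{tr}(U^\top A)-\rho[\|U\|_2-1]_+ .\tag{2}$$

Their algorithm, SECONE, takes simultaneous subgradient steps in $A$ and $U$ and needs only a leading singular vector pair.

All three of their theorems assume that $\max\{\|A_t\|_F,\|U_t\|_F\}\le\sigma$ for some $\sigma$. This is a hypothesis about the trajectory, and there is reason to doubt it. The projection that would have enforced it has been removed, and the squared step sizes are not summable. On the bilinear term of (2) alone, the iterates spiral to infinity however small the step-size constants are. We therefore ask: *for which step sizes does $\sigma$ exist, and what property of (2) is responsible?*

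First, we show that SECONE is stable on every admissible loss if and only if $\kappa=\lambda^2c_1c_2\le1$. Second, we extend the positive result to its stochastic and proximal variants. Finally, we consider steps $c/\sqrt t$ on any convex-concave function whose subgradients grow at most like $\ell\|z\|$. With $\kappa=c^2\ell^2$, the duality gap of the averaged iterate behaves as follows.

| Class of functions | Gap when $\kappa\le1$ | Gap tends to 0 on the whole class iff |
|---|---|---|
| A saddle point exists | $o(T^{\kappa-1/2})$ | $\kappa\le1/2$ |
| Also, the set of saddle points is bounded | $O(T^{\kappa/2-1/2})$ | $\kappa<1$ |
| Also, there is no bilinear direct summand | $O(T^{-1/2})$ | $\kappa\le1$ |

The last row is the main structural result. When $\kappa\le1$ and the saddle points form a bounded set, the iterates can be unbounded only if the function contains an exact, decoupled copy of the game $xy$.

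**Applications.** The two motivating problems of [Xiao *et al.*, 2017] now have guarantees whose hypotheses can be checked before the run.

- **Robust low-rank approximation.** The entrywise absolute loss is non-negative and Lipschitz, so Theorem 1 applies.
- **Sparse and low-rank link prediction.** The hinge loss with an $\ell_1$ regularizer is covered by Theorem 3.

## 2 Related Work

We review methods for nuclear-norm problems and then work on unbounded saddle-point problems.

### 2.1 Nuclear-norm Problems

After SECONE, [Thekumparampil *et al.*, 2020] and [Asgari and Neely, 2023] gave methods for non-smooth constrained problems that use $O(1/\epsilon^2)$ subgradients and linear minimizations. On a nuclear-norm ball, each linear minimization is a leading singular vector computation. These are different iterations, and their analyses do not decide whether SECONE is stable. Our results concern stability and do not improve their oracle complexities.

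### 2.2 Unconstrained Convex-Concave Problems

Descent-ascent goes back to [Arrow *et al.*, 1958]. Classical guarantees for the averaged iterate require square-summable step lengths [Bruck, 1977] or bounded subgradients along the trajectory [Nedić and Ozdaglar, 2009]. The outward spiral on bilinear games is well known [Gidel *et al.*, 2019]. A constant step of order $1/\sqrt T$ limits this growth, but needs the horizon in advance.

The closest recent works remove the boundedness hypothesis by changing the method. In [Jacobsen and Cutkosky, 2023; Neu and Okolo, 2024; Alacaoglu *et al.*, 2025], a regularizer pulls the iterates toward the starting point, and the latter two also allow multiplicative noise. For smooth problems, [Shugart and Altschuler, 2025] use negative step sizes. For the unmodified method with steps $c/\sqrt t$, the routine energy estimate gives the rate $T^{\kappa-1/2}$. To our knowledge, its sharpness and the two faster rates in the table are new.

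The stability test of [Borkar and Meyn, 2000] does not apply here. It needs the flow rescaled at infinity to be asymptotically stable, and for (2) that flow is a pure rotation. Our splitting argument is related to results showing that the limiting motions of contraction semigroups and smooth saddle flows are linear [Dafermos and Slemrod, 1973; Holding and Lestas, 2017]. Those results describe bounded orbits in continuous time. We study discrete orbits that escape to infinity and deduce a global decomposition of the function. The cross term in our Lyapunov function is a standard device for damped oscillators; see [Villani, 2009].

## 3 Main Results

We treat the basic algorithm, its two variants, and then general functions.

### 3.1 The Basic Algorithm

SECONE starts from $A_1=U_1=0$ and iterates

$$A_{t+1}=A_t-\frac{c_1}{\sqrt t}(p_t+\lambda U_t),\qquad U_{t+1}=U_t+\frac{c_2}{\sqrt t}(\lambda A_t-q_t),\tag{3}$$

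where $p_t\in\partial f(A_t)$ and $q_t\in\rho\,\partial[\|U_t\|_2-1]_+$ are arbitrary subgradients. It outputs $\widehat A_T=\frac1T\sum_{t\le T}A_t$. Let $A_*$ be a minimizer of $F$. We keep the original hypotheses on the loss and on $\rho$.

**Assumption 1.** *The function $f$ is convex and non-negative, $f(0)\le\rho$, and its subgradients have Frobenius norm at most $G$.*

For $0<\kappa<1$, let $\Lambda_\kappa(s)=(1+(1-\kappa)s)^{\kappa/(1-\kappa)}$, and let $\Lambda_1(s)=e^s$. Given $\lambda,\rho,c_1,c_2>0$, define

$$\kappa=\lambda^2c_1c_2,\qquad B=\sqrt{c_1G^2+c_2\rho^2},\qquad \mu=\rho\sqrt{\frac{c_2}{m}},\qquad R=\frac{8\rho}{\mu}+\frac{4B}{\sqrt\kappa}.$$

**Theorem 1.** *Suppose Assumption 1 holds and $\kappa\le1$. Let $\Sigma=8R\,\Lambda_\kappa(16R/\mu)$. Then, for all $t$ and $T$,*

$$\frac{\|A_t\|_F^2}{c_1}+\frac{\|U_t\|_F^2}{c_2}\le\Sigma^2,\qquad F(\widehat A_T)-F(A_*)\le\frac{2\Sigma^2}{\sqrt T}.$$

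For fixed $\kappa<1$, the bound is polynomial in $R$ and $1/\mu$. For example, put $K=\sqrt{m+G^2/\lambda^2}$ and $c_2=K/\rho$, and choose $c_1$ so that $\kappa=1/(2+\ln m)$. Then $R\le14\sqrt{\rho K/\kappa}$ and $R/\mu\le14\sqrt{m/\kappa}$, so $\Lambda_\kappa(16R/\mu)$ is bounded by an absolute constant. The error is $O(\rho K\log(2m)/\sqrt T)$ for all $T$ simultaneously.

The condition $\kappa\le1$ cannot be relaxed.

**Theorem 2.** *Fix any $\lambda,\rho,c_1,c_2>0$ with $\kappa>1$. For all sufficiently large $m=n$, the loss $f(A)=\frac\rho m\sum_{j=1}^m|A_{jj}-1|$ satisfies Assumption 1, and every run of (3) has*

$$\limsup_{T\to\infty}\;T^{-(\kappa-1)/2}\big(F(\widehat A_T)-F(A_*)\big)>0.$$

For $m\ge\rho/\lambda$, the matrix $A_1=0$ is optimal in this example. The algorithm starts at a solution and still diverges.

### 3.2 The Stochastic Setting and an Additional Regularizer

SECONE-S handles $f(A)=\mathbf E_\xi f(A;\xi)$ by taking $p_t\in\partial f(A_t;\xi_t)$ for independent samples $\xi_t$. SECONE-P handles $F=f+\gamma\phi+\lambda\|\cdot\|_*$ by following each $A$-step with the proximal map of $(c_1/\sqrt t)\gamma\phi$.

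**Theorem 3.** *Let $\kappa\le1$.*

*(a) If every $f(\cdot;\xi)$ satisfies Assumption 1, then SECONE-S obeys the first bound of Theorem 1 on every sample path and the second in expectation.*

*(b) Suppose $f$ satisfies Assumption 1, and $\gamma\phi$ is convex, non-negative and $G'$-Lipschitz with $\phi(0)=0$. Then SECONE-P obeys Theorem 1 with $G+G'$ in place of $G$.*

Part (a) asks more of the samples than the second-moment condition of [Xiao *et al.*, 2017]. Some almost-sure bound is necessary for a deterministic $\sigma$ to exist, since $A_2=-c_1p_1$.

### 3.3 General Convex-Concave Problems

Let $\Psi:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$ be convex in $x$ and concave in $y$. For $z=(x,y)$, put $\mathcal G(z)=\partial_x\Psi(z)\times\partial_y(-\Psi)(z)$.

**Assumption 2.** *The function $\Psi$ has a saddle point $z_*$, and there are $\ell,B>0$ such that $\|g\|\le\ell\|z\|+B$ for all $z$ and all $g\in\mathcal G(z)$.*

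From an arbitrary $z_1$, consider

$$z_{t+1}=z_t-\frac c{\sqrt t}\,g_t,\qquad g_t\in\mathcal G(z_t),\tag{4}$$

and set $\kappa=c^2\ell^2$. In the variables $A/\sqrt{c_1}$ and $U/\sqrt{c_2}$, iteration (3) has this form with the same $\kappa$. Fix a radius $\Delta>0$. We measure the average $(\hat x_T,\hat y_T)$ of the first $T$ iterates by

$$\mathrm{Gap}_T=\max_{\|(x,y)-z_*\|\le\Delta}\big[\Psi(\hat x_T,y)-\Psi(x,\hat y_T)\big].$$

We say that $\Psi$ *splits* if, after a translation and orthogonal changes of coordinates in $x$ and in $y$,

$$\Psi(x,y)=\varsigma\,x^{(1)}y^{(1)}+\Psi'(x,y),$$

where $\varsigma>0$ and $\Psi'$ depends on neither of the first coordinates $x^{(1)},y^{(1)}$.

**Theorem 4.** *Suppose Assumption 2 holds and $0<\kappa\le1$.*

*(a) Every run of (4) has $\mathrm{Gap}_T=o(T^{\kappa-1/2})$.*

*(b) If the set of saddle points is bounded, then $\mathrm{Gap}_T=O(T^{\kappa/2-1/2})$.*

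*(c) If moreover $\Psi$ does not split, then the iterates are bounded and $\mathrm{Gap}_T=O(T^{-1/2})$.*

*(d) Under the hypotheses of (c), replace $g_t$ in (4) by $g_t+\xi_t$, where the $\xi_t$ are uniformly bounded martingale differences. Then almost surely the iterates are bounded and $\mathrm{Gap}_T=O(\sqrt{\log T/T})$.*

The constants in (b)–(d) come from a compactness argument. They depend on the instance and the run, and are not explicit. The next theorem shows that the exponents in (a) and (b), and all three thresholds in the table, are sharp.

**Theorem 5.** *Fix $c,\ell>0$. In each example below, $z_*=0$.*

*(a) If $0\le\theta<\kappa\le1$, there are a function on $\mathbb R^4\times\mathbb R^4$ satisfying Assumption 2 and a run of (4) with $\limsup_T T^{1/2-\theta}\,\mathrm{Gap}_T=\infty$.*

*(b) For $\Psi=\ell xy$ on $\mathbb R\times\mathbb R$ and any $z_1\ne0$, we have $\limsup_T T^{1/2-\kappa/2}\,\mathrm{Gap}_T>0$.*

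*(c) If $\kappa>1$, the conclusion of (b) holds for $\Psi=\ell xy+|x|$ whenever $\|z_1\|$ is large enough. This function does not split, and its set of saddle points is bounded.*

Taking $\theta=1/2$ in (a) gives an unbounded gap for every $\kappa\in(1/2,1]$. For $1/2<\kappa<1$, averaging therefore succeeds on the game $xy$ but fails on another function with the same growth constant. The bilinear game is not the worst case.

## 4 Theoretical Analysis

Throughout this section, $h_t=t^{-1/2}$, $\omega=\sqrt\kappa$ and $\Pi_t=\prod_{j<t}(1+i\omega h_j)$. Thus $|\Pi_t|=\Theta(t^{\kappa/2})$.

### 4.1 Supporting Lemmas

**Lemma 1.** *Suppose*

$$r_{t+1}^2\le r_t^2-2h_tD_t+h_t^2(\omega r_t+B)^2.\tag{5}$$

*If $r_t\ge B/\omega$, then $r_{t+1}\le r_t-h_tD_t/r_t+\frac{\kappa}{2t}(r_t+3B/\omega)$.*

*Proof.* Use $r_{t+1}-r_t\le(r_{t+1}^2-r_t^2)/(2r_t)$ and $(\omega r_t+B)^2/r_t\le\kappa r_t+3\omega B$. ∎

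The next lemma is the source of the threshold $\kappa=1$.

**Lemma 2.** *Let $0<\kappa\le1$, $\delta>0$ and $M\ge0$. Suppose $W_s,\dots,W_t\ge0$ and, for $s\le j<t$,*

$$W_{j+1}\le\Big(1+\frac\kappa{2j}\Big)W_j-d_j,\qquad\sum_{l=s}^{j}(d_l-\delta h_l)\ge-M.$$

*Then $W_t\le2N\Lambda_\kappa(N/\delta)$, where $N=W_s+M$.*

*Proof.* Let $P_j=\prod_{l<j}(1+\frac\kappa{2l})$. The inequalities $(1+1/l)^{\kappa/2}\le1+\frac{\kappa}{2l}\le e^{\kappa/(2l)}$ give

$$j^{\kappa/2}\le P_j\le P_{j+1}\le2j^{\kappa/2}.$$

The weights $1/P_{j+1}$ decrease, so summation by parts gives $\sum_{j=s}^{t-1}(d_j-\delta h_j)/P_{j+1}\ge-M/P_s$. Dividing the recursion by $P_{j+1}$ and summing,

$$0\le\frac{W_t}{P_t}\le Ns^{-\kappa/2}-\frac\delta2\int_s^tx^{-(1+\kappa)/2}\,dx.$$

Hence $W_t\le2N(t/s)^{\kappa/2}$ and $\frac12\int_1^{t/s}x^{-(1+\kappa)/2}dx\le N/(\delta\sqrt s)\le N/\delta$. Evaluating the integral yields $(t/s)^{\kappa/2}\le\Lambda_\kappa(N/\delta)$. ∎

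**Lemma 3.** *Let $\kappa>0$. If complex numbers $\zeta_t$ satisfy $\zeta_t/\Pi_t\to\zeta\ne0$, then*

$$\limsup_T\,T^{-(1+\kappa)/2}\Big|\sum_{t\le T}\operatorname{Re}\zeta_t\Big|>0.$$

*Proof.* The argument of $\zeta\Pi_t$ advances by $\arctan(\omega h_t)\le\omega h_t$ at step $t$. These increments tend to zero and have infinite sum. So for infinitely many $s$, the argument at time $s$ lies in $[0,1/2]$ modulo $2\pi$. It then stays in $[0,1]$ for $s\le t\le s+\sqrt s/(2\omega)$. On this range, $\operatorname{Re}\zeta_t\ge(|\zeta|\cos1-o(1))|\Pi_t|$. The partial sums at its two ends therefore differ by $\Omega(s^{(1+\kappa)/2})$. ∎

### 4.2 Proof of Theorem 1

Write $z_t=a_t+iu_t$, where $a_t=A_t/\sqrt{c_1}$ and $u_t=U_t/\sqrt{c_2}$. We use the real Frobenius inner product on complex matrices and put $r_t=\|z_t\|$. Then (3) reads

$$z_{t+1}=(1+i\omega h_t)z_t-h_tb_t,\qquad b_t=\sqrt{c_1}\,p_t+i\sqrt{c_2}\,q_t.\tag{6}$$

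Since $\|q_t\|_F\le\|q_t\|_*\le\rho$, we have $\|b_t\|\le B$. By convexity,

$$\langle b_t,z_t\rangle\ge f(A_t)-f(0)+\rho(\|U_t\|_2-1)\ge\mu\|u_t\|-2\rho.$$

As $\langle iz_t,z_t\rangle=0$, we obtain two properties:

- **(P1)** $\|z_{t+1}-(1+i\omega h_t)z_t\|\le h_tB$.
- **(P2)** Inequality (5) holds with $D_t=\mu\|u_t\|-2\rho$.

**Part I: the iterates.** This part uses only (P1), (P2) and $z_1=0$. The penalty damps $u_t$ but not $a_t$, and we correct for this with a cross term.

For $z=a+iu\ne0$, let $\psi(z)=\langle a,u\rangle/\|z\|^2$. Then $|\psi|\le1/2$ and $\|\nabla\psi(z)\|^2=(1-4\psi(z)^2)/\|z\|^2$. Define

$$W_t=r_t+\frac{6B}\omega-\frac{\mu}{2\omega}\psi(z_t).$$

Because $\mu\le B$ and $B/\omega\le R/4$, we have $r_t+5B/\omega\le W_t\le r_t+2R$.

Suppose $r_t\ge R$. Put $\epsilon=\omega h_t\le1$, $\nu=\|u_t\|^2/r_t^2$ and $z'=(1+i\epsilon)z_t$. Direct expansion gives

$$\psi(z')-\psi(z_t)=\frac{\epsilon(1-2\nu)-2\epsilon^2\psi(z_t)}{1+\epsilon^2}\ge\epsilon(1-2\nu)-2\epsilon^2.$$

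By (P1), every point between $z'$ and $z_{t+1}$ has norm at least $r_t-B\ge r_t/2$. Hence $\psi(z_{t+1})\ge\psi(z')-2h_tB/r_t$. Lemma 1 and $\|u_t\|/r_t\ge\nu$ give

$$r_{t+1}-r_t\le-h_t\mu\nu+\frac{2\rho h_t}{r_t}+\frac\kappa{2t}\Big(r_t+\frac{3B}\omega\Big).$$

When these inequalities are combined, the terms containing $\nu$ cancel:

$$W_{t+1}-W_t\le-\frac{\mu h_t}2+\frac{h_t}{r_t}\Big(2\rho+\frac{\mu B}\omega\Big)+\frac\kappa{2t}\Big(r_t+\frac{3B+2\mu}\omega\Big).$$

Since $2\rho+\mu B/\omega=\mu R/4$, it follows that

$$W_{t+1}\le\Big(1+\frac\kappa{2t}\Big)W_t-\frac\mu4h_t\qquad\text{whenever }r_t\ge R.$$

Fix $t$ with $r_t\ge R$, and let $s$ be the smallest index with $r_s,\dots,r_t\ge R$. Then $s\ge2$ and $r_{s-1}<R$. By (P1), $r_s\le\sqrt2R+B\le2R$, so $W_s\le4R$. Lemma 2 with $\delta=\mu/4$ and $M=0$ gives $r_t\le W_t\le\Sigma$. For all other $t$, we have $r_t<R\le\Sigma$.

**Part II: the objective.** This part follows [Xiao *et al.*, 2017]. Choose $U$ with $\|U\|_2\le1$ and $\langle U,\widehat A_T\rangle=\|\widehat A_T\|_*$, and let $z=A_*/\sqrt{c_1}+iU/\sqrt{c_2}$. Since $\lambda\|A_*\|_*\le F(0)\le\rho$,

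$$\|z\|\le B/\omega+\rho/\mu\le\Sigma/32.$$

With $g_t=b_t-i\omega z_t$, convexity and concavity give

$$L(A_t,U)-L(A_*,U_t)\le\langle g_t,z_t-z\rangle=\frac{\|z_t-z\|^2-\|z_{t+1}-z\|^2}{2h_t}+\frac{h_t}2\|g_t\|^2.\tag{7}$$

Both $\|z_t-z\|$ and $\|g_t\|$ are at most $33\Sigma/32$. So the right sides sum to at most $\frac32(33/32)^2\Sigma^2\sqrt T\le2\Sigma^2\sqrt T$. On the left, $\frac1T\sum_tL(A_t,U)\ge F(\widehat A_T)$, and

$$L(A_*,U_t)\le f(A_*)+\lambda\|A_*\|_*\|U_t\|_2-\rho[\|U_t\|_2-1]_+\le F(A_*).$$

This proves the theorem. ∎

### 4.3 Proof of Theorem 2

Assumption 1 holds with $G=\rho/\sqrt m$. Let $\zeta_t=\operatorname{tr}(z_t)/m$. We always have $|\operatorname{tr}p_t|\le\rho$ and $|\operatorname{tr}q_t|\le\rho$, so (6) implies

$$\Big|\frac{\zeta_{t+1}}{\Pi_{t+1}}-\frac{\zeta_t}{\Pi_t}\Big|\le\frac{\rho\sqrt{c_1+c_2}}m\cdot\frac{h_t}{|\Pi_{t+1}|}.\tag{8}$$

Because $\kappa>1$, we can choose $N$, independently of $m$, such that

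$$|\Pi_N|\ge2,\qquad\sum_{t\ge N}\frac{h_t}{|\Pi_{t+1}|}<\frac{\sqrt{c_1}}{2\omega\sqrt{c_1+c_2}}.$$

As long as $\|A_t\|_2<1$ and $\|U_t\|_2<1$, the subgradients are $p_t=-(\rho/m)I$ and $q_t=0$. In this regime, (6) has the solution

$$z_t=\frac{\rho\sqrt{c_1}}{i\omega m}(\Pi_t-1)I.$$

For large $m$, the regime therefore lasts through time $N$, and $|\zeta_N/\Pi_N|\ge\rho\sqrt{c_1}/(2\omega m)$. By (8) and the choice of $N$, the sequence $\zeta_t/\Pi_t$ has a non-zero limit. Finally,

$$F(\widehat A_T)\ge\lambda|\operatorname{tr}\widehat A_T|=\frac{\lambda m\sqrt{c_1}}T\Big|\sum_{t\le T}\operatorname{Re}\zeta_t\Big|,$$

and Lemma 3 completes the proof. ∎

### 4.4 Proof of Theorem 3

(a) Properties (P1) and (P2) hold on every sample path, so $r_t\le\Sigma$. Using $f(\cdot;\xi_t)$ in (7), Part II gives

$$\frac1T\sum_{t\le T}\big[f(A_t;\xi_t)-f(A_*;\xi_t)\big]+\lambda\|\widehat A_T\|_*-\lambda\|A_*\|_*\le\frac{2\Sigma^2}{\sqrt T}.$$

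Take expectations, use the independence of $\xi_t$ and $A_t$, and apply Jensen's inequality.

(b) Let $\bar z_{t+1}=z_t-h_tg_t$ be the point before the proximal step. That step moves $A$ by at most $c_1h_tG'$, so (P1) holds with the enlarged $B$. The proximal map is non-expansive and fixes $0$, so $r_{t+1}\le\|\bar z_{t+1}\|$ and (P2) holds. Hence $r_t\le\Sigma$.

Optimality of the proximal step gives

$$\gamma\phi(A_{t+1})-\gamma\phi(A_*)\le h_t^{-1}\langle\bar z_{t+1}-z_{t+1},\,z_{t+1}-z\rangle.$$

Add $\langle g_t,z_t-z\rangle$ to both sides. The right side becomes

$$\frac{\|z_t-z\|^2-\|z_{t+1}-z\|^2}{2h_t}+\langle g_t,z_t-z_{t+1}\rangle-\frac{\|z_t-z_{t+1}\|^2}{2h_t},$$

which is at most the last expression in (7). Since $\phi(A_1)=0\le\phi(A_{T+1})$, we have $\sum_{t\le T}\phi(A_{t+1})\ge T\phi(\widehat A_T)$. The rest of Part II is unchanged. ∎

### 4.5 Proof of Theorem 4

After scaling and translating $\Psi$ and adjusting $B$, we may assume $c=1$, $\ell=\omega$, $z_*=0$ and $\Psi(0,0)=0$. Thus $\Psi(0,y)\le0\le\Psi(x,0)$. Put $r_t=\|z_t\|$ and $D_t=\langle g_t,z_t\rangle$, so that (5) holds. For every $z=(x,y)$,

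$$\Psi(x_t,y)-\Psi(x,y_t)\le D_t-\langle g_t,z\rangle.\tag{9}$$

In particular, $D_t\ge0$. Summing (9), and summing $g_t=\sqrt t\,(z_t-z_{t+1})$ by parts, we get

$$T\,\mathrm{Gap}_T\le\sum_{t\le T}D_t+2\Delta\sqrt T\max_{t\le T+1}r_t.\tag{10}$$

**Part (a).** If $r_t\ge B/\omega$, Lemma 1 shows that one step multiplies $r_t+3B/\omega$ by at most $1+\kappa/(2t)$. Otherwise $r_{t+1}\le B/\omega+2B$. Hence $r_t=O(t^{\kappa/2})$, and (5) gives

$$r_{t+1}^2\le(1+\kappa/t)r_t^2-2h_tD_t+O(t^{\kappa/2-1}).$$

Dividing by $|\Pi_{t+1}|^2$ and summing shows that $\sum_tD_t\,t^{-1/2-\kappa}<\infty$. By Kronecker's lemma, $\sum_{t\le T}D_t=o(T^{1/2+\kappa})$. Now apply (10).

The remaining parts rest on the following lemma. It says that far from the origin, the inward component $D_j/r_j$ of the step direction is bounded away from zero on average.

**Lemma 4.** *Suppose the set of saddle points is bounded and $\Psi$ does not split. Then there is an integer $k\ge1$ such that*

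$$\sum_{j=s}^th_j\Big(\frac{D_j}{r_j}-\frac1k\Big)\ge-1\qquad\text{whenever }k\le s\le t\text{ and }r_s,\dots,r_t\ge k.$$

*Proof.* Suppose that for every $k$, some interval $J_k$ violates the claim. Let $H_k=\sum_{j\in J_k}h_j$, and draw a random index $j\in J_k$ with probability $h_j/H_k$. Since $D_j\ge0$, the violation gives $H_k>k$ and $\mathbf E[D_j/r_j]<1/k$.

Put $e_j=z_j/r_j$ and $v_j=g_j/r_j$. These vectors are uniformly bounded. Along a subsequence of $k$, the pair $(e_j,v_j)$ therefore converges in distribution to a bounded pair $(e,v)$ with $\|e\|=1$. Write $e=(e_x,e_y)$ and $v=(v_x,v_y)$.

*Step 1: stationarity.* For large $k$, the vector $e_{j+1}$ is the normalization of $e_j-h_jv_j$. Also $0\le\langle e_j,v_j\rangle\le D_j/r_j$. Hence

$$e_{j+1}=e_j-h_jv_j+O\big(h_jD_j/r_j+h_j^2\big).\tag{11}$$

With an error of the same order, $e_{j+1}e_{j+1}^\top=e_je_j^\top-h_j(v_je_j^\top+e_jv_j^\top)$. Sum both relations over $J_k$ and divide by $H_k$. The telescoped terms and the errors tend to zero, so

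$$\mathbf Ev=0,\qquad\mathbf E[ve^\top+ev^\top]=0.\tag{12}$$

*Step 2: identities for all subgradients.* Fix any $z'=(x',y')$ and $g'=(g'_x,g'_y)\in\mathcal G(z')$. By convexity, and by (9) with $z=(0,y')$,

$$\Psi(z')+\langle g'_x,x_j-x'\rangle\le\Psi(x_j,y')\le\Psi(x_j,y')-\Psi(0,y_j)\le D_j-\langle g_{j,y},y'\rangle.$$

Thus $\langle g'_x,e_{j,x}\rangle+\langle v_{j,y},y'\rangle\le(D_j+C')/r_j$ for a constant $C'\ge0$. The right side is non-negative and its expectation tends to zero. Passing to the limit, and arguing symmetrically in $y$, we find that almost surely

$$\langle g'_x,e_x\rangle+\langle v_y,y'\rangle\le0,\qquad\langle g'_y,e_y\rangle+\langle v_x,x'\rangle\le0.\tag{13}$$

Taking expectations and using (12) gives $\langle g'_x,\mathbf Ee_x\rangle\le0$ for every $z'$ and $g'$. So each function $\Psi(\cdot,y)$ is non-increasing in the direction $\mathbf Ee_x$. For all $\tau\ge0$ and all $x,y$, this gives

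$$\Psi(\tau\mathbf Ee_x,y)\le\Psi(0,y)\le0\le\Psi(x,0).$$

Hence every $(\tau\mathbf Ee_x,0)$ is a saddle point, and boundedness forces $\mathbf Ee_x=0$. Likewise $\mathbf Ee_y=0$. The two left sides in (13) are non-positive with mean zero, so they vanish almost surely.

*Step 3: splitting.* Let $\Gamma_x=\mathbf E[e_xe_x^\top]$ and $\Gamma_y=\mathbf E[e_ye_y^\top]$. Let $Q_x,Q_y$ be the orthogonal projectors onto their ranges. By (12), we may define

$$S=\mathbf E[v_xe_y^\top]=-\mathbf E[e_xv_y^\top].$$

Since $Q_xe_x=e_x$ and $Q_ye_y=e_y$ almost surely, these two expressions show that $S=SQ_y=Q_xS$. Multiply the equalities from (13) by $e_x$ and $e_y$ respectively, and take expectations. For all $z'$ and $g'\in\mathcal G(z')$,

$$\Gamma_xg'_x=Sy',\qquad\Gamma_yg'_y=-S^\top x'.\tag{14}$$

Put $V=\Gamma_x^\dagger S$, so that $V=Q_xVQ_y$. The first identity says that $Q_x$ annihilates every subgradient of $x\mapsto\Psi(x,y)-\langle x,Vy\rangle$. This convex function is therefore constant along the range of $Q_x$.

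When $Q_xx'=0$, the second identity gives $Q_yg'_y=0$. So $\Psi(x',\cdot)$ is constant along the range of $Q_y$. Together,

$$\Psi(x,y)=\langle x,Vy\rangle+\Psi(x-Q_xx,\;y-Q_yy).$$

If $V\ne0$, a leading singular vector pair of $V$ shows that $\Psi$ splits. If $V=0$, every point of $\operatorname{range}Q_x\times\operatorname{range}Q_y$ is a saddle point. This subspace is non-zero because $\operatorname{tr}\Gamma_x+\operatorname{tr}\Gamma_y=1$. Both cases contradict the hypotheses. ∎

**Part (c).** The conclusion of Lemma 4 persists when $k$ increases, so assume $k\ge B/\omega$. Let $t\ge k$ with $r_t\ge k$, and let $s\ge k$ be the smallest index with $r_s,\dots,r_t\ge k$. Then $r_s\le\max\{r_k,2k+B\}$.

By Lemmas 1 and 4, Lemma 2 applies with

$$W_j=r_j+3B/\omega,\qquad d_j=h_jD_j/r_j,\qquad\delta=1/k,\qquad M=1.$$

It bounds $r_t$ independently of $t$. Dividing (5) by $2h_t$ and summing now gives $\sum_{t\le T}D_t=O(\sqrt T)$, and (10) gives the rate.

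**Part (b).** Remove bilinear summands until the remainder $\Psi'$ does not split. If any variables remain, $\Psi'$ satisfies Assumption 2 with the same $\ell$ and has a bounded set of saddle points. Iteration (4) runs separately on the blocks. Each bilinear block has its unique saddle point at the origin and contributes zero to $D_t$. Part (c), applied to $\Psi'$, therefore gives $\sum_{t\le T}D_t=O(\sqrt T)$. Combine this with $r_t=O(t^{\kappa/2})$ in (10).

**Part (d).** Let $\|\xi_t\|\le B'$. The noise adds an error $O(h_j/r_j)$ to (11), which disappears in the limit because $r_j\ge k$. So Lemma 4 holds on every sample path. Inequality (5) holds with $D_t+\langle\xi_t,z_t\rangle$ and $B+B'$ in place of $D_t$ and $B$.

Set $e_j=0$ when $z_j=0$. For fixed $k$ and $s$, put $\vartheta=\sqrt s/(kB'^2)$ and

$$Z_t=\sum_{j=s}^th_j\Big(\langle\xi_j,e_j\rangle+\frac1{2k}\Big).$$

By Hoeffding's lemma, $e^{-\vartheta Z_t}$ is a supermartingale. Hence $\Pr(\inf_tZ_t<-1)\le e^{-\vartheta}$, which is summable in $s$. By Borel–Cantelli, almost surely for every $k$, we have $\inf_tZ_t\ge-1$ for all large $s$.

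The argument of Part (c) now applies from a sufficiently late time, with $d_j=h_j(D_j/r_j+\langle\xi_j,e_j\rangle)$, $\delta=1/(2k)$ and $M=2$. So the iterates are bounded, and the same summations give

$$T\,\mathrm{Gap}_T\le O(\sqrt T)+\Big|\sum_{t\le T}\langle\xi_t,z_t\rangle\Big|+\Delta\Big\|\sum_{t\le T}\xi_t\Big\|.$$

Apply Azuma's inequality and Borel–Cantelli to the coordinates of $\xi_t$, and to $\langle\xi_t,z_t\rangle\mathbb 1[r_t\le N]$ for each integer $N$. Both sums are $O(\sqrt{T\log T})$ almost surely. ∎

### 4.6 Proof of Theorem 5

**Parts (b) and (c).** Let $\zeta_t=x_t+iy_t$. In (b), $\zeta_t=\Pi_t\zeta_1$. In (c), consecutive values of $\zeta_t/\Pi_t$ differ by at most $ch_t/|\Pi_{t+1}|$. This is summable, so $\zeta_t/\Pi_t$ has a non-zero limit when $|\zeta_1|$ is large. In both cases $\mathrm{Gap}_T\ge\ell\Delta|\hat x_T|$, and Lemma 3 applies.

The saddle points in (c) form the segment $\{0\}\times[-1/\ell,1/\ell]$. The function does not split because a split function on $\mathbb R\times\mathbb R$ is smooth.

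**Part (a).** By scaling, take $c=1$ and $\ell=\omega$. Put $\alpha=\kappa-\theta$ and $b=(\kappa+\theta)/4$. Choose $M\ge1$ so large that $\kappa'=\kappa M^2/(M^2+1)>2b$. For $X=(x,w,v)\in\mathbb R^2\times\mathbb R\times\mathbb R$, define

$$\chi(r,w)=\max_{0\le\varepsilon\le1}\big\{\varepsilon r-(M\varepsilon+\varepsilon^{1+\alpha})w\big\},\qquad\varphi(X)=\max\{v,\;\chi(\|x\|,w)-v\}.$$

The function $\varphi$ is convex and Lipschitz, with $\varphi(X)\ge|v|$ and $\varphi(0)=0$. For $Y=(y,w',v')$, let

$$\Psi(X,Y)=\omega\langle x,y\rangle+\varphi(X)-\varphi(Y).$$

Assumption 2 holds, and the origin is a saddle point.

*The run.* Let $J$ be rotation by a right angle. Start with $\|x_1\|=1$, $y_1=Jx_1$, $w_1=w_1'=M+1$ and $v_1=v'_1=0$. In this proof, write $r_t=\|x_t\|$ and $\chi_t=\chi(r_t,w_t)$. Both players choose subgradients by the same rule.

- If $v_t\le\chi_t/2$, use the second piece of $\varphi$, with a maximizer $\varepsilon_t$ in the definition of $\chi_t$. Then $v_{t+1}=v_t+h_t$.
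- Otherwise, use the first piece and put $\varepsilon_t=0$. Then $v_{t+1}=v_t-h_t$.

The relations $y_t=Jx_t$, $w'_t=w_t$ and $v'_t=v_t$ are preserved, and

$$r_{t+1}^2=(r_t-h_t\varepsilon_t)^2+\frac\kappa tr_t^2,\qquad w_{t+1}=w_t+h_t(M\varepsilon_t+\varepsilon_t^{1+\alpha}).\tag{15}$$

If $\varepsilon_t>0$, its optimality gives $r_t\ge(M+(1+\alpha)\varepsilon_t^\alpha)w_t$. In that case $r_t\ge Mw_t>1$, and in all cases

$$\chi_t\ge\alpha\,\varepsilon_t^{1+\alpha}w_t.\tag{16}$$

*Step 1: $r_t$ grows.* Let $I_t=\sum_{j<t}h_j\varepsilon_j$, so that $w_t\ge M+1+MI_t$. We claim that $r_t\ge M^2I_t$. This is trivial if $I_t=0$. Otherwise, let $s<t$ be the last index with $\varepsilon_s>0$. Then

$$r_t\ge r_{s+1}\ge r_s-1\ge Mw_s-1\ge M^2(I_s+1)\ge M^2I_t.$$

By (15) and the triangle inequality, $r_{t+1}\ge r_t\sqrt{1+\kappa/t}-h_t\varepsilon_t$. Therefore

$$r_{t+1}+I_{t+1}\ge(r_t+I_t)\Big(1+\frac{M^2}{M^2+1}\big(\sqrt{1+\kappa/t}-1\big)\Big),$$

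and $r_t=\Omega(t^{\kappa'/2})$.

*Step 2: $v_t$ keeps up with $\chi_t/2$.* By (15), $r_{t+1}\le r_t\sqrt{1+1/t}$. Hence $r_t\le\sqrt t$ and $r_{t+1}-r_t\le h_t/2$. The function $\chi$ is non-decreasing and 1-Lipschitz in $r$, and non-increasing in $w$. So $\chi_{t+1}\le\chi_t+h_t/2$.

We claim that $\chi_t/2-v_t\le2h_t$. This holds at $t=1$, since $\chi_1=v_1=0$. If it holds at $t$, then either branch of the rule gives $\chi_{t+1}/2-v_{t+1}\le5h_t/4\le2h_{t+1}$.

*Step 3: a small gap is impossible.* Suppose $\mathrm{Gap}_T=O(T^{\theta-1/2})$. Comparing with the origin gives

$$\mathrm{Gap}_T\ge\varphi(\widehat X_T)+\varphi(\widehat Y_T)\ge\frac2T\sum_{t\le T}v_t.$$

By Step 2,

$$\sum_{t\le T}\chi_t=O(T^{1/2+\theta}).\tag{17}$$

For each $t$, either $\varepsilon_t\le t^{-1/2}$ or $\varepsilon_t\le\varepsilon_t^{1+\alpha}t^{\alpha/2}$. Since $\alpha/2-b=b-\theta$, inequality (16) gives

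$$h_t\varepsilon_t\le t^{-1}+\alpha^{-1}\chi_t\,t^{\,b-\theta-1/2}\qquad\text{whenever }w_t\ge t^b.$$

Applying (17) on dyadic ranges shows that the right side sums to $O(T^b)$ over $t\le T$. Also $w_{t+1}-w_t\le(M+1)h_t\varepsilon_t\le M+1$. Sum these increments from the last index $s\le T$ with $w_s<s^b$, or from $s=1$ if there is none. This gives $w_T=O(T^b)$.

By Step 1 and $b<\kappa'/2$,

$$\chi_t\ge r_t-(M+1)w_t=\Omega(t^{\kappa'/2}).$$

Thus $\sum_{t\le T}\chi_t=\Omega(T^{1+\kappa'/2})$. This contradicts (17), because $1+\kappa'/2>1+\theta/2>1/2+\theta$. ∎

## 5 The Reported Experiments

We ran no new experiments, but the thresholds can be compared with the settings in [Xiao *et al.*, 2017].

For robust low-rank approximation, a search over powers of ten selected $c_1=10^8$ and $c_2=10^4$ at $\lambda=10^{-6}$. This gives $\kappa=1$, exactly the largest value allowed by Theorems 1 and 2. A single tuned instance does not show that the threshold caused this choice.

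For link prediction, the values $\lambda=10$, $c_1=1$ and $c_2=10^{-5}$ give $\kappa=10^{-3}$. Provided $\rho\ge f(0)$, Theorems 1 and 3 cover both settings with no assumption on the iterates.
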